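# Asynchronous Multi-Agent Bandits: Leader Relay Takes $\Theta(M^2\log\log T)$ Handovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous multi-agent bandits, an unknown subset of $M$ agents is active in each of $T$ slots. A leader-coordinated algorithm lets one agent learn for the others, and must hand this role over when that agent falls idle. We determine how many handovers this takes. With a budget of $S$ handovers, the optimal regret is linear if $S<M-1$. Otherwise it is polynomial in $T$, with exponent $\exp(-\Theta(S/M^2))$. Logarithmic regret requires a budget of order $M^2\log\log T$, and such a budget already attains the Lai–Robbins constant. Thus no horizon-independent budget suffices, contrary to a published guarantee. When handovers are counted in expectation, the optimal number is $\Theta(M)$ if the horizon is known and $\Theta(M\log\log T)$ if it is not.

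## 1 INTRODUCTION

In a cooperative multi-agent bandit, $M$ agents draw rewards from the same $K$ arms and seek to minimize their total regret. When every agent acts in every slot, one *leader* can explore while the *followers* pull the arm it recommends. This scheme attains the Lai–Robbins bound [11] with finitely many expected messages, and it does not need to know the horizon [14].

Hospitals and servers, however, act only when a patient or a request arrives. An idle leader learns nothing, while its followers keep acting on outdated advice. Wang, Chen, Liu, Yang, Hajiesmaili, Towsley and Lui [15] asked whether optimal regret and constant communication survive arbitrary activation times. They introduced *leader relay*, in which the leader's role and state pass between agents at most $S$ times. They stated that $S=64M^3$ handovers recover the synchronous regret.

Their algorithm can in fact incur linear regret (§4.2). The question behind it therefore remains open:

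*How many handovers does a team need in order to learn as though its leader were always active, and how well can it do with fewer?*

### 1.1 Overview of Technical Challenges

Leader relay resembles an adversarial bandit whose arms are the agents and whose rewards are their activations. However, the expected number of active leader slots is the wrong objective, since a random permanent leader already achieves $T/M$. Regret depends on the *waiting time* for observations, and so on rare runs in which every leader is idle.

Drawing $S$ random leaders on a fixed grid leaves such runs a probability that does not shrink with $T$. An algorithm must obtain further reliability from the *timing* of its handovers. A lower bound must, in turn, fix one random schedule that evades every choice of leaders and times. Guessing the handover times outright succeeds with probability about $T^{-S}$. The correct order is $T^{-\Theta(S/M^2)}$, so the schedule must evade almost all handovers without locating them.

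### 1.2 Contributions

**First**, we determine the trade-off between regret and handovers. Let $\gamma(M,S)$ be the optimal exponent of $T$ in the regret under budget $S$. Throughout, we write
$$d=\lfloor M/2\rfloor,\qquad g=1+\frac1d,\qquad c=\frac{4M-6}{M(M-1)^2}\le\frac4{M(M-1)}.$$
We prove
$$(1+c)^{-S}\le\gamma(M,S)\le g^{-\lfloor S/(M-1)\rfloor}.\tag{1}$$
For large $M$ and $S\gg M$, the two sides are about $e^{-4S/M^2}$ and $e^{-2S/M^2}$. For $M=2$ both equal $2^{-S}$.

**Second**, we find the order of the number of handovers needed for optimal regret in all four settings of Table 1. One algorithm, LF-Sweep, attains every asynchronous entry. With a known horizon, it achieves the exact Lai–Robbins constant using at most $10M$ expected messages.

**Third**, we identify the source of the factor $M^2$. If all past activations are revealed for free, the optimal exponent is exactly $2^{-S}$ for every $M$. One informed handover is thus worth $\Theta(M^2)$ handovers made with bandit feedback, and even informed leaders cannot reach logarithmic regret on a constant budget.

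**Table 1.** Handovers necessary and sufficient for regret within a factor two of the Lai–Robbins bound. Here $T\to\infty$, and the hidden constants do not depend on $M$.

| | Known horizon | Unknown horizon |
|---|---|---|
| Synchronous [14] | $0$ | $0$ |
| Asynchronous, on every run (Thm. 3, Cor. 6) | $\Theta(M^2\log\log T)$ | $\Theta(M^2\log\log T)$ |
| Asynchronous, in expectation (Thms. 3, 8) | $\Theta(M)$ | $\Theta(M\log\log T)$ |

### 1.3 Related Works

The closest work is [15], from which we take the model, the relay problem and the handover budget. That paper and Chen et al. [7] also give fully distributed asynchronous algorithms, to which our lower bounds do not apply. The conclusion of [15] asks for communication lower bounds beyond the synchronous $\Omega(M)$ bound of [16]. We provide them for leader coordination.

Bandits with switching costs or budgets are studied in [2, 8], and Gan [10] recently obtained the sharp switching-cost rate using random switching times. These results bound additive regret against the best arm. They do not determine the probability of collecting no reward at all. Random timing against an oblivious adversary also appears in Awerbuch et al. [3] and Drucker [9]. Our waiting problem is a hunter–rabbit game [1, 4] on a complete graph, with a limit on the hunter's number of moves.

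Doubly exponential schedules are familiar from batched bandits [13] and doubling tricks [5]. Liu et al. [12] found a $\log\log T$ threshold for synchronous agents with prescribed communication rounds. Our arm selection is standard KL-UCB [6]. The new ingredients are the sweep of Lemma 1 and the evasive schedule of Lemma 4.

## 2 MODEL

There are $M\ge2$ agents and $K\ge2$ Bernoulli arms with means in $(0,1)$. Arm 1 denotes the unique best arm unless stated otherwise. Let $\Delta_k=\mu_1-\mu_k$ and $\Delta=\min_{k>1}\Delta_k$. An oblivious adversary fixes a *schedule* of nonempty sets $A_t\subseteq[M]$, $t\ge1$. Each agent in $A_t$ pulls one arm in slot $t$.

A *leader-coordinated algorithm* chooses, before each slot $t$, a leader $\ell(t)$ and an arm for every agent to pull if active. It then observes whether the leader was active and, if so, the leader's reward. Its choices depend only on these observations and its own coins. Followers record and report nothing, and an idle leader may hand over. This is the information structure of Algorithms 2–5 in [15].

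**Objective.** Write $k^{(m)}(t)$ for the arm assigned to agent $m$ in slot $t$. The worst-schedule regret and the number of handovers are
$$R_\mu(T)=\sup_{(A_t)}\ \mathbb E\sum_{t\le T}\sum_{m\in A_t}\Delta_{k^{(m)}(t)},\qquad H(T)=|\{t<T:\ell(t)\ne\ell(t+1)\}|.$$
An algorithm has *budget* $S$ if $H(T)\le S$ on every run. We define $\gamma(M,S)$ as the infimum of all $\gamma$ for which some algorithm with budget $S$, given $T$, has $R_\mu(T)=O(T^\gamma)$ on every instance $\mu$.

The benchmark for logarithmic regret is $C^*(\mu)\ln T$, where $C^*(\mu)=\sum_{k>1}\Delta_k/\mathrm{kl}(\mu_k,\mu_1)$ [11]. As in the analysis of [15], a handover costs one message and a new recommendation costs $M-1$ messages. Our lower bounds allow recommendations for free. We assume $T\ge16$.

## 3 LEADER-COORDINATED ALGORITHM

**Design challenges and key ideas.** Suppose the leaders need $n$ observations. Divide time into *frames* of $Mn$ slots. The *owner* of a frame is its most active agent, with ties broken by index. Since no slot is empty, the owner is active at least $n$ times. It therefore suffices that one frame is led by its owner.

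We achieve this with high probability while visiting each agent only once (§3.1). We then retry on increasing time scales (§3.2) and add the learner (§3.3).

### 3.1 Sweep: Visiting Every Agent Once

> **Algorithm 1** Sweep$(n,\rho)$, for an integer $\rho\ge2$
>
> 1. Name the agents $a_1,\dots,a_d,b_1,\dots,b_d$ and, if $M$ is odd, $a_0$. Let $a_d$ be the current leader.
> 2. Number the next frames $1,\dots,3\rho^d$. Draw a center $\tau$ uniformly from $\{\rho^d+1,\dots,2\rho^d\}$.
> 3. For $1\le j\le d$ and $\rho^{j-1}\le x<\rho^j$, let $a_j$ lead frame $\tau-x$ and $b_j$ lead frame $\tau+x$.
> 4. Let $a_d$ lead all earlier frames and $b_d$ all later frames.
> 5. Let $a_0$ lead frame $\tau$ if $M$ is odd, and let $a_1$ lead it otherwise.

The leaders appear in the order $a_d,\dots,a_1,(a_0),b_1,\dots,b_d$, so a sweep makes $M-1$ handovers.

**Lemma 1.** *For every schedule and starting slot, the probability that no frame of the sweep is led by its owner is at most $M/\rho$.*

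*Proof.* Call a center *bad* if it leaves no frame led by its owner. Let $\mathcal B_m$ be the set of bad centers $\tau$ such that $m$ owns frame $\tau$. For odd $M$, the set $\mathcal B_{a_0}$ is empty.

Let $m\in\{a_j,b_j\}$, and suppose $\tau,\tau'\in\mathcal B_m$ satisfy $\rho^{j-1}\le\tau'-\tau<\rho^j$. If $m=a_j$, then center $\tau'$ gives frame $\tau$ to its owner. If $m=b_j$, then center $\tau$ gives frame $\tau'$ to its owner. Either case contradicts badness.

Hence, within any block of $\rho^j$ consecutive centers, the elements of $\mathcal B_m$ differ by less than $\rho^{j-1}$. The block contains at most $\rho^{j-1}$ of them. The $\rho^d$ centers split into such blocks, so $|\mathcal B_m|\le\rho^{d-1}$. Summing over $m$ proves the claim. ∎

### 3.2 Escalate: A Leader Relay Algorithm

The relay serves a sequence of *stages*. Stage $j$ ends as soon as its leaders have been active $n_j$ times in total, and the leader stays fixed between stages. A stage consists of *attempts*. An attempt succeeds, and stops, if the stage ends during it. Otherwise it runs to completion and fails.

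> **Algorithm 2** Escalate$(w,\beta)$, for an integer $w\ge0$ and a real $\beta\ge1$
>
> Let the *level* $i$ be the number of failed attempts so far, over all stages. While stage $j$ is unfinished, use frames of $Mn_j$ slots and proceed as follows.
>
> 1. If $i<w$, run a *lottery*: $3M$ frames with independent uniform leaders.
> 2. If $i=w+h$ with $h\ge0$, run Sweep$(n_j,\lceil4Mu_h\rceil)$, where $u_h=\beta^{g^h/d}$.

The lotteries serve to keep the waiting time polynomial in $M$.

**Theorem 2.** *Let $W_j$ be the duration of stage $j$. The following hold for every schedule.*

*(a) If $w=\lceil d\log_8(5M)\rceil$ and $\beta=2$, then $\mathbb EW_j\le5\cdot2^jM^2n_j$, and each stage makes at most $4M$ handovers in expectation. If at most $J$ stages begin by slot $T$, then on every run*
$$H(T)\le3M(w+J)+(M-1)(1+\log_g\log_2T).\tag{2}$$

*(b) Let $w=0$ and $\beta=T^{g^{-k}}$. Abandon stage 1 after $k$ failures, setting $W_1=T$ in that case. Then the stage makes at most $k(M-1)$ handovers, and $\mathbb EW_1\le7(5M)^dMn_1\beta$.*

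#### 3.2.1 Detailed Proof of Theorem 2

**Step 1. Bound the probability of each attempt.** Given the past, an attempt at level $i$ fails with probability at most $\delta_i$, where
$$\delta_i=\tfrac1{16}\quad(i<w),\qquad\delta_{w+h}=\tfrac1{4u_h}.$$
The first bound follows from $(1-1/M)^{3M}\le e^{-3}$, and the second from Lemma 1. Put $\pi_i=\prod_{i'<i}\delta_{i'}$. Since $\sum_{h'<h}g^{h'}/d=g^h-1$, we have
$$\pi_{w+h}=16^{-w}4^{-h}\beta^{1-g^h}.$$
Stage $j$ makes an attempt at level $i$ only if exactly $i$ of the first $i+j-1$ attempts fail. Each such pattern has probability at most $\pi_i$. The attempt therefore occurs with probability at most $2^{i+j-1}\pi_i$.

**Step 2. Bound the waiting time.** A lottery lasts at most $3M$ frames. A sweep at level $w+h$ lasts at most $3(5M)^d\beta^{g^h}$ frames. Thus
$$\mathbb EW_j\le2^{j-1}Mn_j\Big(3M\sum_{i<w}8^{-i}+3\cdot8^{-w}(5M)^d\beta\sum_{h\ge0}2^{-h}\Big).$$
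In (a), the bracket is at most $4M+12\le10M$. In (b), it is $6(5M)^d\beta$, and abandonment adds at most $T\pi_k\le\beta$.

**Step 3. Count handovers.** Every attempt makes at most $3M$ handovers and succeeds with conditional probability at least $3/4$. This gives the expected bound.

Every attempt begun by slot $T$ has either failed or is the latest attempt of its stage. There are at most $J$ of the latter kind, and at most $w$ failed lotteries. In (a), a failed sweep at level $w+h$ takes at least $2^{g^h}$ slots, so $h\le\log_g\log_2T$. This proves (2). In (b), there are at most $k$ sweeps. ∎

### 3.3 LF-Sweep: The Bandit Algorithm and Its Theoretical Analysis

Let $\hat\mu_{k,s}$ be the mean of the first $s$ recorded rewards of arm $k$. The KL-UCB index is
$$U_{k,s}(f)=\max\{q\in[\hat\mu_{k,s},1]:s\,\mathrm{kl}(\hat\mu_{k,s},q)\le f\},\qquad U_{k,0}(f)=\infty.$$

> **Algorithm 3** LF-Sweep, with checkpoints $0=T_0<T_1\le T_2\le\cdots$
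>
> Put $n_j=\lceil\ln^2T_j\rceil$, $N_j=\sum_{i\le j}n_i$ and $f_j=\ln(j^2N_jT_j)$. Start with any agreed leader and recommendation. For $j=1,2,\dots$:
>
> 1. Begin stage $j$ once stage $j-1$ and slot $T_{j-1}$ have both ended. Choose leaders by Escalate.
> 2. During the stage, an active leader pulls an arm of largest index at threshold $f_j$ and records the reward. Ties are broken by a fixed rule.
> 3. When the stage ends, recommend the arm that the leaders pulled most often in it.
>
> All other pulls use the current recommendation and are not recorded.

**Theorem 3.** *Fix $M$ and $\mu$, and let $T\to\infty$. In (i) and (ii), use the parameters of Theorem 2(a).*

*(i) Known horizon. With $T_1=\lceil\ln^2T\rceil$ and $T_2=T$, we have $R_\mu(T)\le(C^*(\mu)+o(1))\ln T$. The expected number of messages is at most $10M$, and on every run*
$$H(T)\le\frac{M-1}{\ln g}\ln\ln T+O(M^2\log M).$$

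*(ii) Unknown horizon. With $T_j=\lceil\exp((1+\varepsilon)^j)\rceil$ for a fixed $\varepsilon\in(0,1]$, we have $R_\mu(T)\le((1+\varepsilon)C^*(\mu)+o(1))\ln T$. The expected number of messages is $O(\varepsilon^{-1}M\ln\ln T)$, and on every run*
$$H(T)=O\big((M^2+M/\varepsilon)\ln\ln T+M^2\log M\big).$$

*(iii) Fixed budget. With $T_1=T$ and the relay of Theorem 2(b) for $k=\lfloor S/(M-1)\rfloor$, the algorithm has budget $S$ and $R_\mu(T)=O_{M,\mu}(T^{g^{-k}}\ln^2T)$.*

**Proof idea.** The stage durations depend only on the schedule and the relay's coins. The recommendations depend only on the recorded rewards. The cost of a wrong recommendation is therefore bounded by a product of its small probability and an expected waiting time. Appendix A gives the full proof.

**Communication costs discussion.** The bound $10M$ does not depend on $K$, $\Delta$ or $T$. For comparison, the bounds listed in [15, Table 1] are $O(K^2M\Delta^{-2})$ for the synchronous leader scheme and $O(KM\log\Delta^{-1})$ for fully distributed algorithms. As in [15], a handover carries the leader's $O(K)$ counters and the relay's state.

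## 4 LOWER BOUNDS FOR LEADER COORDINATION

We use schedules with a single active agent $r(t)$ in each slot. Such a word $r$ *avoids* a leader path $\ell$ on an interval if $r(t)\ne\ell(t)$ throughout that interval. The path $\ell$ *switches at* $t$ if $\ell(t)\neq\ell(t+1)$.

### 4.1 Evade: A Schedule That Avoids Every Relay

**Design challenges and key ideas.** The adversary activates only two random agents, $a$ and $b$. Consider a short burst of handovers between two long tenures. If neither tenure belongs to $a$ or $b$, the adversary need not know when the burst occurs. It can repeat one pattern periodically, so that a copy lies over the burst. It must guess a bit of the burst's location only when both agents are involved and one of them holds an adjacent tenure. This has probability $O(1/M^2)$ per handover.

> **Algorithm 4** Evade$(L)$
>
> Draw a uniform pair $\{a,b\}\subseteq[M]$ and output $\mathrm{Gen}(L,\mathrm{Split})$.
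>
> The call $\mathrm{Gen}(h,\sigma)$ returns a word in $\{a,b\}^{2^h}$. With probability $1/L$, it first replaces $\sigma$ by a uniform choice among the ten rules below, where $z,z'\in\{a,b\}$.
>
> If $h=0$, it returns $z$ when $\sigma=\mathrm{Fill}(z)$, and $a$ otherwise. If $h\ge1$, it applies $\sigma$. Here $v,v'$ are independent outputs of $\mathrm{Gen}(h-1,\sigma)$, and $\mathbf z$ is $z$ repeated $2^{h-1}$ times.
>
> - $\mathrm{Fill}(z)$: return $\mathbf z\mathbf z$.
> - $\mathrm{Split}$: return $vv'$.
> - $\mathrm{Copy}$: return $vv$.
> - $\mathrm{Left}(z)$: return $v\mathbf z$.
> - $\mathrm{Guess}(z,z')$: toss a fair coin and return $\mathbf zv$ or $v\mathbf z'$.

**Lemma 4.** *Let $L\ge2$, and let $r$ be the output of Evade$(L)$. For every path $\ell:[2^L]\to[M]$ with switches at $t_1<\dots<t_s$,*
$$\mathbb P(r\text{ avoids }\ell)\ge(10L)^{-(7s+1)}\prod_{i=1}^st_i^{-c}.$$

#### 4.1.1 Detailed Proof of Lemma 4

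A switch at $t$ is *inside* a dyadic interval $D\subseteq[2^L]$ if $t,t+1\in D$. Let $s(D)$ count these switches, and let $x=x(D)$ and $y=y(D)$ be the first and last leaders on $D$.

Call $D$ *one-sided* if $s(D)\ge1$ and all its switches are inside one half $D'$. Then $D'$ has the same first leader, last leader and set of leaders as $D$. On the other half, $\ell$ is constant. It equals $x$ if that is the left half, and $y$ if it is the right half.

**Step 1. Exhibit an execution that avoids $\ell$.** Fix $\{a,b\}$. For each agent $m$, fix some $\bar m\in\{a,b\}\setminus\{m\}$. We attach a dyadic interval $D$ to each call, starting with $[2^L]$. The first applicable case below prescribes its rule.

1. Some $z\in\{a,b\}$ never leads on $D$. Use $\mathrm{Fill}(z)$.
2. Either $D$ is not one-sided, or $1\in D$ and $D'$ is its right half. Use $\mathrm{Split}$, attaching the two halves to the two recursive calls.
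3. Neither $x$ nor $y$ lies in $\{a,b\}$. Use $\mathrm{Copy}$.
4. We have $1\in D$. Use $\mathrm{Left}(\bar y)$.
5. Otherwise use $\mathrm{Guess}(\bar x,\bar y)$, with the coin placing $v$ on $D'$.

In cases 3–5, the single recursive call is attached to $D'$. Intervals without a switch, including single slots, fall under case 1.

By induction on the length, each call's output avoids $\ell$ on its interval. In case 3, the extra copy of $v$ lies over a half whose leader is outside $\{a,b\}$. In cases 4 and 5, the constant half receives an agent other than its leader.

**Step 2. Bound the probability of this execution.** An interval in case 2 is of one of three kinds:

- It has a switch at its midpoint. There are at most $s$ such intervals.
- It is the smallest dyadic interval containing two consecutive switches, one inside each half. There are at most $s-1$ such intervals.
- It is the smallest dyadic interval containing both slot 1 and a switch. There is at most one such interval.

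Hence there are at most $2s$ Split calls. Call the root, the Split calls and their children *special*. There are at most $6s+1$ special calls, and each selects its prescribed rule with probability at least $1/(10L)$.

Every other call has a parent in cases 3–5. Its interval has the same $x$, $y$ and set of leaders as the parent's, and contains slot 1 exactly when the parent's does. Since it is not a Split call, its prescribed rule is the inherited one. It keeps that rule with probability at least $1-1/L$. Each such interval contains a switch, so there are at most $sL$ of them.

Let $Q(a,b)$ count the dyadic intervals $D\not\ni1$ on which both $a$ and $b$ lead and for which $\{a,b\}\cap\{x(D),y(D)\}\ne\emptyset$. Every Guess call is attached to such an interval. Since $(1-1/L)^L\ge1/4$,
$$\mathbb P(r\text{ avoids }\ell\mid a,b)\ge(10L)^{-(6s+1)}4^{-s}2^{-Q(a,b)}\ge(10L)^{-(7s+1)}2^{-Q(a,b)}.\tag{3}$$

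**Step 3. Average over the pair.** Suppose $q\ge2$ distinct agents lead on $D$. At most $2q-3$ pairs of them meet $\{x,y\}$. As $q\le M$ and $q-1\le s(D)$,
$$2q-3=(q-1)\Big(2-\frac1{q-1}\Big)\le s(D)\,\frac{2M-3}{M-1}=c\,s(D)\binom M2.$$
Therefore $\mathbb EQ\le c\sum_{D\not\ni1}s(D)$.

If a switch at $t$ is inside a dyadic interval of length $2^h$ that omits slot 1, then $h\ge1$ and $2^h<t$. That switch is thus counted at most $\log_2t$ times. Jensen's inequality gives
$$\mathbb E\,2^{-Q}\ge2^{-\mathbb EQ}\ge\prod_it_i^{-c}.$$
Together with (3), this proves the lemma. ∎

### 4.2 Regret under a Handover Budget

The remaining results use the instances $\nu=(\frac12,\frac14)$ and $\nu'=(\frac12,\frac34)$. Any further arms have mean $\frac14$ in both. For every arm, the gaps under $\nu$ and $\nu'$ sum to at least $\frac14$.

**Theorem 5.** *For all $M$, $S$ and $T$, every leader-coordinated algorithm with budget $S$ satisfies*
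$$\max\{R_\nu(T),R_{\nu'}(T)\}\ge\frac{T^{(1+c)^{-S}}}{8\,(10\lceil\log_2T\rceil)^{7S+1}}.$$
*If $S<M-1$, the maximum is at least $T/(8M)$.*

*Proof.* Fix the algorithm's coins, and let $\ell$ be its *silent path*: the leaders it chooses when no leader is ever active. Some schedule produces this run, so $\ell$ has $s\le S$ switches $t_1<\dots<t_s$. Put $t_{s+1}=T$.

Draw a schedule $r$ independently of the coins. Let $V$ be the largest $t\in\{0,\dots,T\}$ such that $r$ avoids $\ell$ on $[1,t]$. During the first $V$ slots no reward is observed, so the same arms are pulled under both instances. Hence
$$R_\nu(T)+R_{\nu'}(T)\ge\mathbb EV/4.\tag{4}$$
If $S<M-1$, the silent path omits an agent. Taking $r$ constant and uniform gives $\mathbb EV\ge T/M$.

In general, draw $r$ from Evade$(L)$ with $L=\lceil\log_2T\rceil$. For each $0\le j\le s$, apply Lemma 4 to the path that follows $\ell$ through slot $t_{j+1}$ and then stays fixed. This gives
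$$\mathbb E[V\mid\text{coins}]\ge(10L)^{-(7S+1)}e^Y,\qquad Y=\max_{0\le j\le s}\Big(\ln t_{j+1}-c\sum_{i\le j}\ln t_i\Big)\ge0.$$
By the definition of $Y$ and induction on $j$,
$$\ln t_{j+1}\le Y+c\sum_{i\le j}Y(1+c)^{i-1}=Y(1+c)^j.$$
Taking $j=s$ yields $Y\ge(1+c)^{-S}\ln T$. Average over the coins and apply (4). ∎

**Corollary 6.** *The bounds (1) hold. In particular, $\gamma(M,S)=1$ for $S<M-1$, and*
$$e^{-8S/M^2}\le\gamma(M,S)\le e^{-S/M^2}\qquad\text{for }S\ge M-1.$$
*Regret polylogarithmic in $T$ on $\nu$ and $\nu'$ requires a budget of at least $\big(\frac{M(M-1)}4-o(1)\big)\ln\ln T$. A budget of $\big(\frac{M^2}2+o(1)\big)\ln\ln T$ attains the Lai–Robbins constant on every instance.*

*Proof.* Theorems 3(iii) and 5 give (1) and the linear case. The simplified exponents follow from $c\le8/M^2$, from $\ln g\ge1/(d+\frac12)\ge2/(M+1)$, and from $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

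Suppose $S\le(1-\eta)\ln\ln T/\ln(1+c)$ for a fixed $\eta>0$. Theorem 5 then gives regret at least $\exp\big((\ln T)^\eta-O_M((\ln\ln T)^2)\big)$, which is not polylogarithmic. Since $1/\ln(1+c)\ge M(M-1)/4$, the necessary budget follows. The sufficient budget comes from Theorem 3(i). ∎

**Comparison with LF-Relay.** Theorem 5 of [15] asserts that $O(M^3)$ handovers keep the leader active in at least $t/(2M)$ of the first $t$ slots, for every $t$. Its proof invokes an expected-regret bound at the final time only. The algorithm retains its first, uniformly chosen leader for $\lceil T/S\rceil$ slots. If only one agent is ever active, (4) gives regret $\Omega(T/S)$. The logarithmic bound in Theorem 7 of [15] therefore fails as stated. Corollary 6 shows that no other relay rule with that budget can restore it.

**The role of feedback.** The next result shows that the factor $M^2$ comes from observing only the leader's activations. The need for an unbounded budget does not.

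**Proposition 7.** *If $A_t$ is revealed to the algorithm after every slot $t$, the optimal regret exponent under budget $S$ is exactly $2^{-S}$ for every $M\ge2$.*

*Proof.* For the upper bound, replace Sweep by an attempt of $\rho+1$ frames. Draw $\tau$ uniformly from $[\rho]$, and hand over to the owner of frame $\tau$ when that frame ends. The attempt fails only if $\tau$ is the last of these frames that this agent owns, which has probability at most $M/\rho$. It uses one handover and at most $3\rho$ frames. The proofs of Theorems 2(b) and 3(iii) now apply with $d=1$, $g=2$ and $k=S$.

For the lower bound, fix the coins and define a schedule $r^*$ recursively. Set $r^*(t)=2$ if the algorithm chooses leader 1 after seeing $r^*(1),\dots,r^*(t-1)$, and $r^*(t)=1$ otherwise. This word has at most $S$ switches and keeps the leader idle. A word over $\{1,2\}$ agrees with $r^*$ on a prefix exactly when it avoids $3-r^*$ there. Repeat the proof of Theorem 5 with the path $3-r^*$ and the two-agent version of Evade, for which $c=1$. ∎

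### 4.3 Handovers in Expectation

**Theorem 8.** *(i) If an algorithm has regret $o(T)$ on $\nu$ and $\nu'$, then on $\nu$ some schedule gives $\mathbb EH(T)\ge(M-1)/2-o(1)$.*

*(ii) Suppose an algorithm that is not given the horizon has regret at most $\kappa\ln t$ on both instances for all large $t$. Let $G=\lceil48\kappa\rceil+2$. Then on $\nu$, for each $T$, some schedule gives*
$$\mathbb EH(T)\ge\Big(\frac M{8\ln G}-o(1)\Big)\ln\ln T.$$

The proof is in Appendix B. Together with Theorem 3 and Corollary 6, it completes Table 1.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Asynchronous leader coordination can match the synchronous regret with constant communication when the horizon is known and communication is counted in expectation. Dropping either condition forces order $\log\log T$ handovers. Under a fixed budget, each further $\Theta(M^2)$ handovers halve the regret exponent.

Our upper and lower bounds on the coefficient of $M^2\ln\ln T$ differ by a factor tending to two as $M$ grows, and the exact coefficient remains open. It would also be useful to know the trade-off when handovers must follow the edges of a network.

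## A DEFERRED PROOF OF THEOREM 3

Draw the recorded rewards of every arm in advance. The sequence of recorded pulls and recommendations is a function of this table alone, so it is independent of the durations $W_j$. Let $J$ be the least index with $T\le T_J$. At most $J$ stages begin by slot $T$. Below, $C$ denotes constants that depend only on $\mu$ and $\varepsilon$.

**Step 1. Bound the recorded pulls.** Let $E_j$ be the event that $U_{1,s}(f_j)<\mu_1$ for some $1\le s\le N_j$. Chernoff's bound and a union bound give
$$\mathbb P(E_j)\le N_je^{-f_j}=1/(j^2T_j).$$
Fix $0<\lambda<\Delta$. Outside $E_j$, an arm $k>1$ with $s$ recorded rewards is pulled by a leader in stage $j$ only if $U_{k,s}(f_j)\ge\mu_1$. This requires
$$s\le f_j/\mathrm{kl}(\mu_k+\lambda,\mu_1)\quad\text{or}\quad\hat\mu_{k,s}>\mu_k+\lambda.\tag{5}$$
By Hoeffding's inequality, the second condition holds for at most $\sum_{s\ge1}e^{-2s\lambda^2}\le1/(2\lambda^2)$ values of $s$ in expectation. Also $\sum_jn_j\mathbb P(E_j)\le2$, because $n_j\le T_j$. The expected number of recorded pulls of arm $k$ is therefore at most
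$$\frac{f_J}{\mathrm{kl}(\mu_k+\lambda,\mu_1)}+\frac1{2\lambda^2}+3.\tag{6}$$

**Step 2. Bound the probability $p_j$ that recommendation $j$ is wrong.** The recommended arm was pulled at least $n_j/K$ times in the stage. One of these pulls occurred at a count $s\ge n_j/K-1$.

Apply (5) with $\lambda=\Delta/2$. For all three choices of checkpoints, $j$ and $f_j$ are at most $C\ln T_j$, whereas $n_j\ge\ln^2T_j$. Once $T_j$ exceeds a constant, the first alternative in (5) is impossible at this count, and
$$p_j\le\mathbb P(E_j)+K\sum_{s\ge n_j/K-1}e^{-s\Delta^2/2}\le\frac2{j^2T_j}.$$
For smaller $T_j$, the product $j^2T_j$ is bounded. Hence $p_j\le C/(j^2T_j)$ for all $j$.

**Step 3. Bound the remaining pulls.** Consider (i) and (ii). The initial recommendation is used for $W_1$ slots. Recommendation $j<J$ is used for at most $T_j+W_{j+1}$ slots, and recommendation $J$ for at most $T_J$ slots. Both checkpoint sequences satisfy $2^jn_{j+1}\le CT_j$ for $j<J$. By independence and Theorem 2(a), these pulls cost at most
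$$M\,\mathbb EW_1+M\sum_{j\le J}p_jT_j+M\sum_{j<J}p_j\,\mathbb EW_{j+1}\le10M^3n_1+CM^3.\tag{7}$$

**Step 4. Conclude.** In (i), we have $J=2$, $n_1=O((\ln\ln T)^2)$ and $f_J=(1+o(1))\ln T$. In (ii), $n_1$ is constant, $J\le1+\ln\ln T/\ln(1+\varepsilon)$ and $f_J\le(1+\varepsilon+o(1))\ln T$. Multiply (6) by $\Delta_k$, sum over $k$, and add (7). Letting $T\to\infty$ and then $\lambda\to0$ gives both regret bounds.

Each stage costs at most $4M$ expected handovers and $M-1$ recommendation messages. The expected total is thus at most $5MJ$. The bounds on every run follow from (2).

In (iii), stage 1 costs at most $MW_1$, including when it is abandoned. Later slots cost at most $MTp_1\le CM$ in expectation. Theorem 2(b) completes the proof. ∎

## B DEFERRED PROOF OF THEOREM 8

**Step 1. Relate observations to handovers.** Consider an interval in which a single agent $z$ is active, where $z$ is uniform and independent of the past. Condition on the coins and the past. Suppose that the leader path, continued with no leader active, visits $q$ distinct agents in the interval.

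A leader is active during the interval with conditional probability $q/M$. If $z$ is the $i$th distinct agent visited, at least $i-1$ handovers occur in the interval. If $z$ is not visited, at least $q-1$ occur. The conditional expected number of handovers is therefore at least $(q-1)/2$. Writing $F$ for the event that a leader is active in the interval, we obtain
$$\mathbb E[\text{handovers in the interval}]\ge\frac{M\,\mathbb P(F)-1}2.\tag{8}$$
For (i), take the interval $[1,T]$. By (4), sublinear regret forces $\mathbb P(F)\to1$, and (8) gives the claim.

**Step 2. Show that every late epoch needs an observation.** For (ii), put $t_j=2^{G^j}$. In each epoch $(t_{j-1},t_j]$, activate one independent uniform agent. Let $F_j$ be the event that a leader is active in epoch $j$. We claim that $\mathbb P_\nu(F_j)\ge3/4$ for all large $j$.

Suppose this fails for a large $j$. Let $E$ be the event that $F_j$ does not occur and arm 1 is pulled in at least half of the epoch's slots. Under $\nu$, the expected number of suboptimal pulls by slot $t_j$ is at most $4\kappa\ln t_j$. The epoch has at least $t_j/2$ slots, so Markov's inequality gives $\mathbb P_\nu(E)\ge1/8$.

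The event $E$ is determined by the schedule, the coins and the rewards observed by slot $t_{j-1}$. The two instances differ only in arm 2. By the chain rule, the divergence between the laws of these data is at most
$$4\kappa\ln t_{j-1}\cdot\mathrm{kl}(\tfrac14,\tfrac34)\le3\kappa\ln t_{j-1}.$$
Data processing and the inequality $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$ now give
$$\mathbb P_{\nu'}(E)\ge2^{-8}t_{j-1}^{-24\kappa}\ge2^{-8}t_j^{-1/2}.$$
On $E$, the regret under $\nu'$ is at least $t_j/16$. Thus $R_{\nu'}(t_j)\ge2^{-12}\sqrt{t_j}$, which contradicts the assumed regret bound for large $j$.

**Step 3. Sum over epochs.** By (8), every late epoch has at least $(3M/4-1)/2\ge M/8$ expected handovers. By slot $T$, there are $\ln\ln T/\ln G-O(1)$ complete epochs. Some realization of the random schedule attains at least the average, which proves (ii). ∎
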